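# Where Optimization Despite Chaos Ends: Long-Run Payoffs in Network Zero-Sum Games Are Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under replicator dynamics in a network zero-sum game, every interior trajectory approaches the face spanned by the equilibrium strategies. Piliouras and Shamma showed that this face can be found in polynomial time. They also showed that, when the game has a fully mixed equilibrium, optimizing over the face gives the exact long-run range of any continuous feature. We ask what the exact range is in the remaining games.

We first characterize, by a condition that can be tested in polynomial time, the games in which the relaxation is exact for all features. Our main result is that without this condition the problem is unsolvable. Even on one fixed network, with fixed strategy sets and bounded rational payoffs, no algorithm approximates an agent's best or worst long-run payoff to within a certain absolute constant. The proof uses strategies that die out to constrain the trajectories that remain, and it controls every interior initial condition.

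## 1 Introduction

A prediction about a decentralized system is most useful when it does not depend on the starting state. For a feature $F$ of the state, such as the market share of a firm, the best such upper bound is
$$V(F)=\sup_{x\text{ interior}}\ \limsup_{t\to\infty}F(\Phi(x,t)),$$
where $\Phi$ is the flow. Piliouras and Shamma [12] studied this quantity for replicator dynamics in network zero-sum games. They found that it can be easy to compute even when individual trajectories are complicated. If $W_i$ is the set of strategies that agent $i$ uses in some equilibrium, then
$$V(F)\le \overline V(F):=\max\Big\{F(x):x\in\prod_i\Delta(W_i)\Big\},$$
with equality when there is a fully mixed equilibrium. For an agent's payoff, $\overline V$ is computable in polynomial time. This gives efficient bounds on a firm's best performance and on its margin of survival.

Without a fully mixed equilibrium, their upper and lower bounds (Theorems 4.2 and 4.3 of [12]) concern different trajectories. The upper bound is for trajectories that start in the interior. The lower bound is for trajectories that start on the limiting face. One might expect this to make no difference, since the other strategies vanish. We show that it makes the difference between a polynomial-time problem and an uncomputable one.

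**Our results.** The relaxation is exact for all continuous features if and only if every equilibrium of the subgame on $\prod_iW_i$ is an equilibrium of the whole game (Theorem 3.1).

Our main result (Theorem 4.1) gives a family of games of one fixed size and an agent whose payoff $u$ has $\overline V(u)=1$ in all of them. In each game either $V(u)=1$ or $V(u)\le1-\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant. It is undecidable which case holds. Persistence, uniform persistence and the survival question of [12] are therefore undecidable, already for a threshold on one agent's payoff.

**A benchmark example: two Rocks.** In Rock-Paper-Scissors, give one player two identical copies of Rock, played with probabilities $r_1$ and $r_2$. Add an entrant, who may stay out and earn zero, or enter and collect $r_1-r_2$ from that player. The entrant stays out in every equilibrium, so the relaxation ignores her and gives $\overline V(r_1)=1$. However, $r_1/r_2$ is constant on each limit set, and a ratio above one would bring the entrant back. Hence $V(r_1)\le1/2$.

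Entrants can impose any strictly feasible linear constraints on time averages in this way. An equilibrium satisfies such constraints by standing still. The main step of our proof is that the same constraints, together with one limit point at which $u$ is large, force play to follow a prescribed timetable. We then design a timetable that can be followed only if a Diophantine equation has a solution.

**Related Work.** The conservation laws of zero-sum replicator dynamics go back to Akin and Losert [1]. The recurrence and face-convergence results of [12] were extended to regularized learning in [11]. Biggar and Shames [4] determined the attractor of two-player zero-sum games, which is generally larger than the equilibrium face. These results give outer bounds on the limit sets of interior trajectories.

The closest negative results concern general-sum games. Mehta et al. [10] proved NP-hardness of survival questions in coordination games. Andrade, Frongillo and Piliouras [3] proved that reachability from a specified initial state is undecidable. Hirota [7] proved that basin probabilities can be uncomputable and inapproximable. Our games are zero-sum, and our quantity is a supremum over all interior states. A simulation on selected initial states would therefore not suffice: when the equation has no solution, we must exclude every trajectory.

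The use of invasion rates and stable manifolds in Lemma 3.2 follows Schreiber [15]. Piecewise linear Hamiltonian models of zero-sum dynamics appear in [2, 16]. Encoding integers by periodic functions goes back to Richardson [13].

## 2 Preliminaries

**2.1 Games and dynamics.** The agents have disjoint finite strategy sets $S_i$, and the state space is $X=\prod_i\Delta(S_i)$. A network zero-sum game is a block matrix $A$ with $A^{\mathsf T}=-A$ and zero diagonal blocks. Every separable zero-sum game has this form, up to constants that do not affect the dynamics [5]. Agent $i$ earns $u_i(x)=\sum_{s\in S_i}x_s(Ax)_s$, and the replicator equation is
$$\dot x_s=x_s\big((Ax)_s-u_i(x)\big),\qquad s\in S_i.$$
The flow preserves Lebesgue measure in log-ratio coordinates [12].

**2.2 Equilibria and invasion rates.** The set $E$ of Nash equilibria is convex [5], so some $q\in E$ has support $W=\bigcup_iW_i$. Write $X_W=\prod_i\Delta(W_i)$, and let $X_W^\circ$ be its relative interior. Let $E_W$ be the equilibrium set of the subgame on $W$.

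For $p\in E_W$ we have $q^{\mathsf T}Ap=-p^{\mathsf T}Aq=0$, so all strategies in $W_i$ earn the same against $p$. Thus $E_W$ is the intersection of $X_W$ with a linear subspace. The *invasion rate* of $s\in S_i\setminus W_i$ is the linear function
$$g_s(p)=(Ap)_s-\sum_{r\in W_i}q_r(Ap)_r.$$
Then $E=\{p\in E_W:g_s(p)\le0\text{ for all }s\notin W\}$. Put
$$E^\circ=\{p\in E_W\cap X_W^\circ:g_s(p)<0\text{ for all }s\notin W\}.$$

This set is nonempty. Indeed, the equilibria are both the primal and the dual solutions of the linear program $\min_{p\in X}\sum_i\max_{s\in S_i}(Ap)_s$. Strict complementarity [6] gives an equilibrium against which every $s\notin W$ is strictly inferior. Its average with $q$ lies in $E^\circ$. From now on we take $q\in E^\circ$.

**2.3 Features and persistence.** Let $\Omega$ be the union of the limit sets $\omega(x)$ of interior states. For continuous $F$ we have $V(F)=\sup_\Omega F$. An open set $\Gamma$ of feature values is *persistent* if the distance from $F(\Phi(x,t))$ to the complement of $\Gamma$ has positive lower limit for every interior $x$. It is *uniformly persistent* if these lower limits are bounded away from zero [12].

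**2.4 Three classical results.**

*Stable manifolds* [14]. Let $f$ be a $C^2$ diffeomorphism of a compact manifold with an invariant probability measure. At almost every $y$, the tangent space splits as $T^-\oplus T^{\ge0}$ with the following properties. Vectors in $T^{\ge0}$ grow at most subexponentially under backward iteration. There is a $C^1$ disc through $y$, tangent to $T^-$, whose points $x$ satisfy $\operatorname{dist}(f^nx,f^ny)\to0$.

*Maximal ergodic inequality* [8]. Let a flow preserve a probability measure $\mu$, and let $\psi\ge0$. The points at which $\psi$ has average greater than $\theta$ over some time interval containing $0$ have measure at most $(2/\theta)\int\psi\,d\mu$.

*Hilbert's tenth problem* [9]. There are fixed $\nu$ and $d$ such that no algorithm decides whether an integer polynomial in $\nu$ variables, of degree at most $d$, has a root in positive integers.

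## 3 Topology of the Limit Sets

We relate limit sets to the means of invariant probability measures. Write $h_p(x)=-\sum_sp_s\log x_s$.

**Lemma 3.1.** *Let $x$ be interior.*

*(a) $\omega(x)$ is a compact subset of $X_W^\circ$.*

*(b) Every $C^1$ constant of motion on $X_W^\circ$ is constant on $\omega(x)$.*

*(c) $\omega(x)$ carries an invariant probability measure whose mean lies in $E$.*

*Proof.* Part (a) is due to [12], but we need a quantitative form. We have
$$\tfrac{d}{dt}h_q=x^{\mathsf T}Aq=\sum_{s\notin W}g_s(q)x_s.$$
Since $h_q\ge0$, each $x_s$ with $s\notin W$ is integrable in time. Being Lipschitz, it tends to zero. Since $h_q$ does not increase, the coordinates in $W$ stay bounded away from zero.

For (b), let $y(t)$ be $x(t)$ with each agent's strategy conditioned on $W_i$. It stays in a compact subset of $X_W^\circ$ and solves the replicator equation up to the integrable error $O(\sum_{s\notin W}x_s)$. Every $C^1$ constant of motion therefore converges along $y(t)$.

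For (c), take a limit point of the empirical measures of the trajectory, and let $p$ be its mean. For $r\in W_i$ and $s\in S_i$, the function $\log(x_s/x_r)$ is bounded above and has derivative $(Ax)_s-(Ax)_r$. Hence $(Ap)_s\le(Ap)_r$, and $p\in E$. ∎

**Lemma 3.2.** *Let $\mu$ be an ergodic measure with compact support in $X_W^\circ$. Its mean $p$ lies in $E_W\cap X_W^\circ$. If $p\in E^\circ$, then $\operatorname{supp}\mu=\omega(x)$ for some interior $x$.*

*Proof.* For $r\in W_i$, the derivative of $\log x_r$ has integral zero, so $(Ap)_r=\int u_i\,d\mu$. This proves the first claim.

Cut off the vector field away from $X$ and regard it as a field on a compact manifold. Apply the stable manifold theorem to the time-one map at a typical point $y$, for which $\omega(y)=\operatorname{supp}\mu$. For $s\in S_i\setminus W_i$, the linearized flow multiplies the $s$-coordinate of a tangent vector by
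$$\exp\int_0^t\big((Ax)_s-u_i(x)\big)\,dt'=\exp\big(g_s(p)t+o(|t|)\big).$$
This grows exponentially as $t\to-\infty$, so all these coordinates vanish on $T^{\ge0}$. Hence $T^-$ contains a vector on which they are all positive. The stable disc therefore contains an interior state $x$, and $\omega(x)=\omega(y)$. ∎

**Theorem 3.1.** *The equality $V(F)=\overline V(F)$ holds for all continuous $F$ if and only if $E=E_W$. This condition can be tested in polynomial time.*

*Proof.* The first condition says that $\Omega$ is dense in $X_W$.

Suppose $E=E_W$. If $p\in E_W\cap X_W^\circ$, then $p+\epsilon(p-q)\in E$ for small $\epsilon>0$, which gives $p\in E^\circ$. On $X_W^\circ$, the flow preserves a smooth volume and the compact sublevel sets of $h_q$. By ergodic decomposition, almost every point lies in the support of a measure to which Lemma 3.2 applies. Thus $\Omega$ is dense.

Suppose $E\ne E_W$, and choose $p\in(E_W\cap X_W^\circ)\setminus E$. On $X_W^\circ$, the function $h_p$ is a convex constant of motion with a unique minimum at $p$. Some sublevel set is a compact convex neighborhood of $p$ that misses $E$. A limit set meeting it would lie inside it by Lemma 3.1(b), contradicting Lemma 3.1(c).

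To test the condition, compute $W$ as in [12] and maximize each $g_s$ over $E_W$ by linear programming. ∎

The condition holds whenever the equilibrium is unique, because $E^\circ$ is relatively open in $E_W$. The next lemma lets us prescribe how it fails.

**Lemma 3.3.** *Let $\psi_1,\dots,\psi_h$ be linear functions of the state of a network zero-sum game $G$, all negative at some fully mixed equilibrium. For each $\psi_l$, add an entrant with two strategies. "Out" involves no transfers, and "in" collects $\psi_l(x)$ from the agents of $G$. In the enlarged game, the subgame on $W$ is $G$ with all entrants out, and the invasion rates are the $\psi_l$.*

*Proof.* The given equilibrium, with all entrants out, is an equilibrium $q$ of the enlarged game. Any equilibrium $p$ satisfies $0\le p^{\mathsf T}Aq=\sum_lp_l(\text{in})\,\psi_l(q)$. So no entrant is in under $p$. ∎

## 4 Features and Uncomputability

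**Theorem 4.1.** *There are a fixed network with fixed strategy sets, a distinguished agent with payoff $u$, and a constant $\varepsilon_0>0$ with the following property. From an integer polynomial $P$ in $\nu$ variables of degree at most $d$, one can compute rational zero-sum payoffs, bounded independently of $P$, such that $\overline V(u)=1$ and*

- *$V(u)=1$ if $P$ has a root in positive integers;*
- *$V(u)\le1-\varepsilon_0$ otherwise.*

**Corollary 4.1.** *On this network, no algorithm approximates $V(u)$ to within $\varepsilon_0/3$. It is undecidable whether $V(u)=\overline V(u)$. It is also undecidable whether the property $u<1-\varepsilon_0/2$ is persistent, and whether it is uniformly persistent.*

Write $P=\sum_m\pi_m\,m$, summing over all monomials of degree at most $d$ in $\xi_1,\dots,\xi_\nu$. Put $\|P\|=\sum_m|\pi_m|$. We may assume that $P$ has coefficients of both signs, since otherwise the answer is trivial and we can substitute $\xi_1-1$ or $2\xi_1-1$. Constants in $O(\cdot)$ depend only on $\nu$ and $d$ unless indicated.

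### 4.1 The timetable

We use a finite set $\mathcal J$ of *signals*. A *pattern* is a vector $\tau\in\{\pm1\}^{\mathcal J}$, where $+$ means ON. Each signal is either *free* or *rigid*. A rigid signal has a prescribed *duty*, the fraction of time it is meant to be ON. The signals are:

- the *clock* $Z_{-1},Z_0,\dots,Z_{k+1}$, in which $Z_{-1},Z_0,Z_{k+1}$ have duties $9/20,\ 1/2,\ 11/20$ and the rest are free;
- the *anchor* $Y$, with duty $1/10$;
- for each multiplier defined below, two signals $Q,Q'$ with duties $1/2$ and $1/4$.

The *phase* of a pattern is the least $j$ with $Z_j$ ON, or $k+2$ if there is none. Phases $1,\dots,k$ carry the computation, and $\lambda_j$ will denote the duration of phase $j$.

The first phases are *registers*. Their durations are named $z_m$ and $y_m$ (one pair for each monomial), $T$, and $L_1,\dots,L_\nu$. For the constant monomial we write $z$ and $y$. Phase 1 is the register $z$.

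For each nonconstant monomial fix a factorization $m=\xi_im'$. Create two *multipliers*, with parameters
$$(\alpha,\beta,L)=(y_{m'},y_m,L_i)\quad\text{and}\quad(z_{m'},z_m,L_i).$$
Each multiplier occupies one spacer phase, followed by eight phases with these rules and durations:

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $(Q,Q')$ | $--$ | $++$ | $+-$ | $--$ | not $-+$ | $--$ | $+-$ | $++$ |
| Duration | $\frac T8$ | $\frac{T+\alpha}4$ | $\frac{T-\alpha}4$ | $\frac T8$ | $L-\frac{3T}4$ | $\frac T8$ | $\beta$ | $\frac T8$ |

This determines $k$. The intended periods of $Q$ and $Q'$ are $T$ and $T+\alpha$. After $n=L/T$ periods, $Q'$ then lags by $\beta=n\alpha$.

A pattern is *allowed* if it satisfies three conditions:

1. If $Z_j$ is ON and $j\le k$, then $Z_{j+1}$ is ON.
2. $Y$ is OFF in phases $0$ and $k+2$, and ON in phases $1,\dots,k+1$.
3. If its phase is a step of a multiplier, it obeys the rule for that step.

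Let $\Pi_j$ be the set of allowed patterns of phase $j$, and $\Pi_{\rm bad}$ the set of patterns that are not allowed.

Let $\mathcal L$ be the homogeneous linear system in $\lambda$ that consists of the durations in the tables together with
$$\lambda_j\ge\lambda_1,\qquad z_m\le y,\qquad y_m\le T/8,\qquad \|P\|^{-1}\sum_m\pi_my_m=0.$$
Write it as a list of inequalities $\ell(\lambda)\le0$. Their number is fixed and their coefficients are $O(1)$. The system has a positive solution: choose $y_m\ge1$ satisfying the last equation, give every $z_m$ and every spacer duration $1$, and take $T=L_i$ large.

### 4.2 The game

Let $N$ be the number of patterns, and let $\kappa=N/5$. The *base game* has the following agents. Every payment is a transfer along an edge.

- Each signal $j$ has a *driver*, who chooses $\delta_j=\pm1$.
- Each pattern $\sigma$ has a *recorder*, who chooses a pattern $\tau$ and receives $\tau_j\delta_j$ from each driver $j$. Her mixed strategy is $x_\sigma$. We write $x_+$ for the recorder of the all-ON pattern.
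- Each signal has a *regulator*. For a free signal, she chooses $b=\pm1$ and receives $\kappa b\delta_j$ from the driver. For a rigid signal of duty $d_j$, she has one strategy and receives $(1-2d_j)N\delta_j$.
- A *firm* and its *rival* have one strategy each. Whenever recorder $\sigma$ plays $\sigma$, she pays $1/N$ to the firm and receives $1/N$ from the rival.

The last transfers do not affect the dynamics. The firm is the distinguished agent, and
$$u(x)=\frac1N\sum_\sigma x_\sigma(\sigma).$$
Set $\varepsilon_0=1/(4N)$ and $\eta=\eta_0/\|P\|$, where $\eta_0$ is a sufficiently small positive rational constant. Add an entrant for each of the functions
$$
\begin{aligned}
&x_\sigma(\tau)-x_{\sigma'}(\tau)-\eta\,x_+(\Pi_1)&&\text{for all }\sigma,\sigma',\tau,\\
&x_+(\Pi_{\rm bad})-\eta\,x_+(\Pi_1),\\
&\ell\big(x_+(\Pi_1),\dots,x_+(\Pi_k)\big)-\eta\,x_+(\Pi_1)&&\text{for all }\ell\in\mathcal L.
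\end{aligned}\tag{4.1}
$$

Given a positive solution $\lambda$ of $\mathcal L$ and $\Lambda>20\sum_j\lambda_j$, define the *ideal clock* of period $\Lambda$ as follows. All clock signals turn ON at time $0$. The signal $Z_{-1}$ turns OFF at $9\Lambda/20$, and $Z_{k+1}$ at $11\Lambda/20$. For $0\le j\le k$, the signal $Z_j$ turns OFF at $\Lambda/2+\lambda_1+\dots+\lambda_j$. The anchor is ON during $(0,\Lambda/20)$ and $(\Lambda/2,11\Lambda/20)$.

**Lemma 4.1.** *The base game has a fully mixed equilibrium at which all the functions (4.1) are negative.*

*Proof.* Sample an ideal clock at a uniform time, with $\Lambda$ large. Give each pair $Q,Q'$ allowed values during its eight steps. At other times give them random values, biased so that their overall ON probabilities are $1/2$ and $1/4$. If all recorders play this distribution, every function (4.1) is at most $-\eta\lambda_1/\Lambda$. They remain negative after we mix in a little of the product distribution with the same marginals.

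Let the drivers play uniformly. Let each free regulator play with mean $-5\,\mathbb E\tau_j$, which lies in $[-1/2,0]$. Every agent is then indifferent among her strategies. ∎

By Lemma 3.3, $X_W$ is the state space of the base game. In particular $\overline V(u)=1$.

### 4.3 Signals as oscillators

Fix $x^*\in X_W^\circ$. Its *sheet* consists of the states, parametrized by $w,v\in\mathbb R^{\mathcal J}$, in which
$$x_\sigma(\tau)\propto x^*_\sigma(\tau)\exp\langle\tau,w\rangle,$$
driver $j$ has mean $\tanh v_j$, and free regulator $j$ has mean $\tanh\kappa(w_j-c_j)$. The constants $c_j$ are chosen so that $x^*$ has $w=0$.

In log-ratio coordinates the sheets are parallel affine subspaces. Each is invariant, with equations
$$\dot w_j=\tanh v_j,\qquad \dot v_j=-N\operatorname{sgn}w_j-\varphi_j(w_j)+r_j.\tag{4.2}$$
Here $\operatorname{sgn}0=1$, and $r_j=N\operatorname{sgn}w_j-\sum_\sigma\mathbb E_{x_\sigma}\tau_j$. The function $\varphi_j(w)$ is $(1-2d_j)N$ for a rigid signal and $\kappa\tanh\kappa(w-c_j)$ for a free one. By Lemma 3.1(b), each limit set lies in one sheet.

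The pattern at a state is $\operatorname{sgn}w$. An *ON run* of signal $j$ is a maximal time interval with $w_j>0$, and an *OFF run* is one with $w_j<0$. Dropping the index $j$, define
$$f(w)=N|w|+(1-2d_j)Nw\quad\text{(rigid)},\qquad f(w)=N|w|+\kappa(|w-c|-|c|)\quad\text{(free)}.$$
The function $f$ vanishes at $0$ and increases away from $0$, with slopes between $N/5$ and $2N$.

The *energy* of the signal is $H=|v|+f(w)$. Its *nominal lengths* $a,b\ge0$ are defined by $f(a/2)=f(-b/2)=H$. Both are comparable to $H$. For a rigid signal, $a/(a+b)$ is the duty. For a free signal, solving the two piecewise linear equations gives
$$\frac25\le\frac a{a+b}\le\frac35,\qquad\text{with }a-b=\frac{2c}3\text{ if both inequalities are strict.}\tag{4.3}$$

**Lemma 4.2.** *Let a signal obey (4.2) on a bounded interval $I$, and let $e\ge1+\int_I|r|$. Compute $a,b$ at any time in $I$.*

*(a) Each ON run meets $I$ in length at most $a+O(e)$. If both its endpoints lie in $I$, its length is $a+O(e)$.*

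*(b) If $a+b$ exceeds a suitable constant times $e$, then ON and OFF runs alternate in $I$.*

*(c) If $w>0$ on an interval $J\subset I$, apart from a set of measure at most $e$, then $a\ge|J|-O(e)$.*

*The same statements hold for OFF runs with $b$ in place of $a$.*

The proof is in Appendix B.

### 4.4 A large payoff yields a root

Suppose $V(u)>1-\varepsilon_0$. Then some limit set $\omega$ of an interior state contains a point $x^*$ with $x^*_\sigma(\sigma)>3/4$ for every $\sigma$. We use the sheet coordinates centered at $x^*$.

Let $\mu$ be the measure from Lemma 3.1(c), so that every function (4.1) has nonpositive $\mu$-mean. Put $\gamma=\int x_+(\Pi_1)\,d\mu$, which is positive by Lemma 3.1(a). For a sufficiently large constant $C$, define
$$D(x)=\sum_{\sigma,\sigma'}\|x_\sigma-x_{\sigma'}\|_1,\qquad \operatorname{err}=C\,D+\mathbf 1[\operatorname{sgn}w\in\Pi_{\rm bad}].$$

**Lemma 4.3.** *On the sheet, each of $\exp(-2|w_j|)$, $|r_j|$, and the $\ell_1$ distance from any $x_\sigma$ to the pure strategy $\operatorname{sgn}w$ is at most $CD$. Moreover, $\int\operatorname{err}\,d\mu=O(\eta\gamma)$.*

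*Proof.* Let $\sigma=\operatorname{sgn}w$ and $\zeta=\exp(-2\min_j|w_j|)$. Obtain $\sigma'$ from $\sigma$ by flipping a coordinate that attains the minimum. The inequalities at $x^*$ give
$$\frac{1-x_\sigma(\sigma)}{x_\sigma(\sigma)}\le\frac\zeta3,\qquad \frac{x_{\sigma'}(\sigma')}{x_{\sigma'}(\sigma)}\ge3\zeta.$$
Hence $1-x_\sigma(\sigma)\le\zeta/3$, whereas $1-x_{\sigma'}(\sigma)\ge3\zeta/(1+3\zeta)\ge3\zeta/4$. So $D\ge5\zeta/12$. Recorder $\sigma$ is within $2\zeta/3$ of the pure strategy $\sigma$, and every other recorder is within $D$ of her. The pointwise claims follow.

Now fix any two recorders $\sigma,\sigma'$. Order the patterns by decreasing $x_\sigma(\tau)/x_{\sigma'}(\tau)$. The same order works at every point of the sheet. Along it, the differences $x_\sigma(\tau)-x_{\sigma'}(\tau)$ are first nonnegative and then nonpositive, and they sum to zero. So each initial segment $B$ satisfies $x_\sigma(B)\ge x_{\sigma'}(B)$ everywhere on the sheet. The first line of (4.1) now gives
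$$\int|x_\sigma(B)-x_{\sigma'}(B)|\,d\mu\le N\eta\gamma.$$
Every singleton is a difference of two initial segments, so $\int D\,d\mu=O(\eta\gamma)$. The second line of (4.1) and the pointwise bound then give $\mu(\operatorname{sgn}w\in\Pi_{\rm bad})=O(\eta\gamma)$. ∎

Bounds on averages could hide different behavior in different cycles of the clock. The next lemma excludes this, because (4.3) ties the phase durations to the conserved quantities $c_j$. Its proof is in Appendix C.

**Lemma 4.4.** *There are positive numbers $\lambda_1,\dots,\lambda_k$ and a number $e=O(\eta\lambda_1)$ such that $\ell(\lambda)\le e$ for all $\ell\in\mathcal L$, and some piece of trajectory in $\omega$, read forward or backward in time, has the following properties.*

- *It satisfies $1+\int\operatorname{err}\le e$.*
- *It consists of consecutive intervals of lengths $\lambda_1,\dots,\lambda_k$. Apart from a set of measure at most $e$, the pattern on the $j$th interval lies in $\Pi_j$.*

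Fix these durations and this piece of trajectory. The direction of time is irrelevant below, since Lemma 4.2 concerns only lengths of runs. Every duration is at least $z-e$, so $e$ is at most $O(\eta)$ times any duration.

**Lemma 4.5.** *For each multiplier there is an integer $n\ge1$ such that*
$$L=n\,(T+O(e)),\qquad \beta=n\,(\alpha+O(e)).$$

*Proof.* Measure time from the start of step 2. By Lemma 4.2, both signals have alternating runs much longer than $e$. Steps 1–4 then show that both rise at time $O(e)$ and stay ON for $T/2+O(e)$ and $(T+\alpha)/4+O(e)$ respectively. Given their duties, consecutive rises of $Q$ are $T+O(e)$ apart, and those of $Q'$ are $T+\alpha+O(e)$ apart.

Number the rises $s_0,s_1,\dots$ and $s'_0,s'_1,\dots$, starting near time zero. Steps 6–8 give $s_n=L+O(e)$ for some $n\ge1$. This proves the first formula.

The lag $s'_i-s_i$ starts at $O(e)$ and increases by $\alpha+O(e)>0$ at each rise. We claim that it is at most $T/4+O(e)$ for all $i<n$. Suppose this holds for $i-1$. Since $\alpha\le T/8+O(e)$, the next lag is at most $3T/8+O(e)$. The run of $Q'$ starting at $s'_i$ therefore begins before $Q$ falls and ends before $s_{i+1}$. The combination $-+$ is forbidden in all eight steps, so
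$$s'_i-s_i+(T+\alpha)/4\le T/2+O(e).$$
This proves the claim. The last constant does not depend on the previous lag, so errors do not accumulate in the bound.

By steps 6–8, $Q'$ rises at $L+\beta+O(e)$. This is after $s'_{n-1}$, by at most $9T/8+O(e)$, so that rise is $s'_n$. Summing the $n$ increments of the lag gives the second formula. ∎

We can now extract the root. Put $t_i=L_i/T$. Each multiplier that uses $L_i$ has
$$n=t_i\,(1+O(e/T)),\qquad \beta=n\alpha\,(1+O(\eta)).$$
Hence $z_m=m(t)\,z\,(1+O(\eta))$. Since $z_m\le y+e$ and $e=O(\eta z)$, we obtain
$$m(t)\,e=O(\eta y)\quad\text{for every monomial }m.\tag{4.4}$$
Taking $m=\xi_i$ and using $y\le T$ gives $|n-t_i|=O(\eta)$. So all multipliers that use $L_i$ have the same integer, which we call $n_i$. Write $\mathbf n=(n_1,\dots,n_\nu)$. Induction on the degree, followed by (4.4), gives
$$y_m=m(\mathbf n)\,(y+O(e))=m(\mathbf n)\,y+O(\eta y).$$
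The last equation of $\mathcal L$ now yields $|P(\mathbf n)|=O(\eta\|P\|)=O(\eta_0)$. For small $\eta_0$, the integer $P(\mathbf n)$ is zero.

### 4.5 A root yields a large payoff

Suppose $P(\mathbf n)=0$ with $\mathbf n$ a vector of positive integers. Set
$$z_m=m(\mathbf n),\qquad y=\max_m m(\mathbf n),\qquad y_m=m(\mathbf n)\,y,\qquad L_i=n_iT,$$
where $T$ is a large integer. Let $B$ be a common multiple of $T$ and all the numbers $T+\alpha$. Choose spacers of length at least $1$ so that every step 2 begins a multiple of $B$ after the start of phase 1. These durations solve $\mathcal L$.

Take the ideal clock with $\Lambda$ a large multiple of $2B$. Let each pair $Q,Q'$ rise at time $0$ and have periods $T$ and $T+\alpha$, with the prescribed duties. The two signals rise together at the start of their step 2. Over the next $n_i$ periods their lag grows to $\beta\le T/8$, so they obey the table. We obtain a $\Lambda$-periodic schedule of allowed patterns in which every signal rises at time $0$.

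To realize this schedule, fix $R>0$ and a large scale $K$. Use the sheet with
$$x_\sigma(\tau)\propto\exp\langle\tau,w+R\sigma\rangle,\qquad c_j=3K(\lambda_1+\dots+\lambda_j)\ \text{ for the free signal }Z_j.$$
On this sheet,
$$\sum_\sigma\mathbb E_{x_\sigma}\tau_j=\tfrac N2\big(\tanh(w_j+R)+\tanh(w_j-R)\big).$$
So the signals decouple, and $|r_j|=O_R(\exp(-2|w_j|))$. Each signal is a planar Hamiltonian system. Its Hamiltonian is proper, strictly convex and equal to $H+O_R(1)$. At large energy its orbits are therefore periodic, with one ON run and one OFF run.

Over one period, $\int|r_j|=O_R(1)$. Indeed, the zone $|w_j|\le H/(4N)$ is crossed twice, at speed at least $1/2$. Outside this zone $r_j$ is exponentially small in $H$, while the period is $O(H+1+\int|r_j|)$ by Lemma 4.2(a). The same lemma now shows that the runs have their nominal lengths up to $O_R(1)$.

For each signal, $K$ times its scheduled run lengths are the nominal lengths at some energy. For free signals this holds because the scaled lengths satisfy $a-b=2c_j/3$ and $a/2>c_j$. Start each signal at $w_j=0$ with $v_j>0$. By continuity, we can adjust its energy by $O_R(1)$ so that its period is exactly $K$ times the scheduled one.

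The result is a periodic orbit of the base game. As $K\to\infty$, the time average of every recorder converges to the distribution of scheduled patterns. At that distribution every function (4.1) is at most $-\eta\lambda_1/\Lambda$. For large $K$, Lemma 3.2 therefore places the orbit in $\Omega$. At time $0$,
$$u=\Big(\frac{1+\tanh R}2\Big)^{|\mathcal J|}.$$
Letting $R\to\infty$ gives $V(u)=1$. This completes the proof of Theorem 4.1. ∎

## 5 Concluding Remarks

The relaxation of [12] is exact for all features precisely when discarding the unused strategies creates no new equilibria. When it does create some, the discarded strategies select among the recurrent motions of the subgame, and this selection can encode integer arithmetic. No computable sequence of upper bounds converges to $V(u)$ in all games. Such a sequence would let us enumerate the polynomials that have no root.

Our network is very large, and we do not know whether the result holds for two agents. We also do not know whether it holds when the supremum over initial states is replaced by an essential supremum. Section 4.4 covers that version, but Lemma 3.2 does not supply a set of initial states of positive measure.

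## A Applications

In the market model of [12], payoffs are positive shares that sum to one. If our network has $n_0$ agents, replace each $u_i$ by $1/n_0+\delta u_i$. Since the payoffs are uniformly bounded, one rational $\delta>0$ makes all shares positive for every $P$. This change only rescales time.

The firm's best long-run share is then $1/n_0+\delta V(u)$, and the rival's worst long-run share is $1/n_0-\delta V(u)$. Neither can be approximated to within $\delta\varepsilon_0/3$. If the rival's margin of survival is $1/n_0-\delta(1-\varepsilon_0/2)$, it eventually stays above that margin from every interior state if and only if $P$ has no root in positive integers.

## B Proof of Lemma 4.2

The function $\log\cosh v+N|w|+\int_0^w\varphi$ differs from $H$ by $O(1)$, uniformly in $c$. Its time derivative is $r\tanh v$ almost everywhere. Hence $H$ varies by $O(e)$ on $I$.

(a) On the part of an ON run inside $I$, we have $\dot v\le-N/5+|r|$. So for every $h\ge0$, any two times there with $|v|\le h$ are $O(h+e)$ apart. Since $1-|\tanh v|\le2\exp(-2|v|)$, it follows that $\int(1-|\dot w|)=O(e)$. The length of this part of the run thus equals the total variation of $w$, up to $O(e)$.

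All zeros of $v$ lie in an interval of length $O(e)$, and $w$ is monotone on each side of that interval. Also $0<w\le a/2+O(e)$. So the variation is at most $a+O(e)$. If both endpoints lie in $I$, then $v=0$ at the maximum of $w$. There $w=a/2+O(e)$, which gives the matching lower bound.

(b) At a zero of $w$, the value $|v|$ equals the current energy, which is positive under the hypothesis. So $w$ changes sign there.

(c) We may assume that $|J|$ exceeds a large constant times $e$. Across $J$, the variable $v$ decreases by at least $N|J|/5-O(e)$. Hence $H\ge N|J|/10-O(e)$. By (a) and (b), runs alternate and every complete OFF run is longer than $e$. After removing length $e$ from each end, $J$ therefore lies in one ON run. Now apply (a).

The proofs for OFF runs are symmetric. ∎

## C Proof of Lemma 4.4

Put $c_0=0$ and $\lambda_j=(c_j-c_{j-1})/3$, where $c_j$ is the constant of the free signal $Z_j$. These numbers are the same throughout $\omega$.

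By Lemma 4.3, $\operatorname{err}\ge|r_j|$ for all $j$. Also $\operatorname{err}\ge1$ whenever the pattern is not allowed or some $w_j$ vanishes. So $\int\operatorname{err}$ bounds the measure of such times.

Call a time on a trajectory in $\omega$ *calm* if $\operatorname{err}$ has average at most $\theta$ on every bounded interval containing it. The constant $\theta$ is chosen below. A *cycle* is an ON run of $Z_{k+1}$ that contains a calm time.

**Step 1: the clock signals are roughly synchronized.** Let $t$ be a calm time in a cycle $I$. Let $\Lambda_j$ be the nominal period $a+b$ of $Z_j$ at time $t$, and let $\Lambda=\max_j\Lambda_j$. Continuity of $D$ and Lemma 4.3 give $\exp(-2|w_j(t)|)\le\theta$, so $\Lambda\ge\log(1/\theta)$. Fix a large constant $M$. For sufficiently small $\theta$,
$$1+\int_{t-M\Lambda}^{t+M\Lambda}\operatorname{err}\le1+2M\theta\Lambda\le\Lambda/M.$$
In this step we work on that window, and all lengths are stated up to $O(\Lambda/M)$.

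Every clock signal has nominal duty in $[2/5,3/5]$. So the slowest one has alternating runs of length at least $2\Lambda/5$. Any other clock signal must be ON during its ON runs or OFF during its OFF runs. By Lemma 4.2(c), every $\Lambda_j$ is at least $2\Lambda/3$. All clock runs therefore have lengths between $4\Lambda/15$ and $3\Lambda/5$, and no run can cover three consecutive runs of another clock signal.

For $i<j$, each ON run of $Z_i$ lies within one of $Z_j$, and each OFF run of $Z_j$ lies within one of $Z_i$. If an ON run of $Z_j$ held either no ON run of $Z_i$ or two of them, some run would cover three. So the ON runs of the clock signals correspond one to one. Counting them across the window gives $\Lambda_j=\Lambda(1+O(1/M))$ for all $j$.

**Step 2: the anchor aligns them at one end.** Let $I'$ be the next ON run of $Z_{k+1}$. Let $I^*$ be the interval formed by $I$, $I'$ and the three adjacent OFF runs, and put
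$$e=e(I)=1+\int_{I^*}\operatorname{err}\le\Lambda/M.$$
During the first unit of time in $I$, the signal $Z_{k+1}$ has $|w|\le1$, so $\operatorname{err}\ge\exp(-2)$. Hence
$$e(I)=O\Big(\int_{I^*}\operatorname{err}\Big).\tag{C.1}$$
On $I^*$, Lemma 4.2 holds with this $e$, and corresponding clock runs are nested up to $e$.

Write $\Lambda'=\Lambda_{k+1}$ and $\Delta=\Lambda'-\Lambda_0$. In each of $I$ and $I'$, the run of $Z_0$ leaves a gap at either end. The two signed gaps are at least $-e$, and their sum is
$$\frac{11\Lambda'}{20}-\frac{\Lambda_0}2+O(e)=\frac{\Lambda'}{20}+\frac\Delta2+O(e).$$

The anchor must be OFF while $Z_{k+1}$ is OFF. By Lemma 4.2(c), its nominal OFF length is at least $9\Lambda'/20-O(e)$. Its duty is $1/10$, so its complete ON runs in $I^*$ have length at least $\Lambda'/20-O(e)$.

By Step 1, at one end of the run of $Z_0$ there is a segment of length at least $\Lambda/50$ on which $Z_{-1}$ is OFF. The gap at that end is flanked by long intervals of phases $0$ and $k+2$. The anchor must be OFF on both flanks and ON in the gap. So if this gap exceeds $e$, it meets an ON run of the anchor that reaches at most $e$ into either flank. The gap is then at least $\Lambda'/20-O(e)$. In either case, the smaller of the two gaps lies in
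$$\big[-e,\ |\Delta|/2+O(e)\big].$$

From $I$ to $I'$, each gap changes by $\pm\Delta+O(e)$. This is much smaller than the sum of the gaps, so the smaller gap is at the same end both times. It follows that $|\Delta|\le|\Delta|/2+O(e)$. Hence $\Delta=O(e)$, and the smaller gap is $O(e)$ in both $I$ and $I'$.

Read time in the direction that puts the smaller gap first. By nesting, $Z_0,\dots,Z_{k+1}$ rise within $O(e)$ of one another, twice in succession. So their periods are all $\Lambda'+O(e)$. The nominal duties of the free signals then lie in $[1/2,11/20]$ up to $O(1/M)$, so the inequalities in (4.3) are strict. For $0\le j\le k$, the ON run of $Z_j$ therefore has length
$$\Lambda'/2+c_j/3+O(e).$$
Thus, for $1\le j\le k$, the falls of $Z_{j-1}$ and $Z_j$ differ by $\lambda_j+O(e)$. Apart from measure $O(e)$, the times in $I$ with pattern in $\Pi_j$ are those between these two falls.

**Step 3: averaging.** Under $\mu$, the cycles form a stationary family of disjoint intervals. Their lengths are at least $1$, and are bounded because $\omega$ is compact. Let $\rho$ be the expected number of cycles that begin in $[0,1]$. Each time belongs to at most three of the intervals $I^*$. Stationarity, (C.1) and Lemma 4.3 give
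$$\mathbb E\sum_{I\text{ begins in }[0,1]}e(I)=O(\eta\gamma).\tag{C.2}$$

For $1\le j\le k$, a time with pattern in $\Pi_j$ either lies in a cycle or is not calm. By the maximal ergodic inequality, the second event has probability $O(\eta\gamma)$. Step 2, (C.2) and Lemma 4.3 therefore give
$$\int x_+(\Pi_j)\,d\mu=\rho\lambda_j+O(\eta\gamma).$$
Taking $j=1$ shows that $\rho>0$, $\lambda_1>0$ and $\gamma=\rho\lambda_1(1+O(\eta))$. The third line of (4.1) now gives $\ell(\lambda)\le O(\eta\lambda_1)$ for all $\ell\in\mathcal L$. In particular, every $\lambda_j$ is positive.

Finally, (C.2) provides a cycle with $e(I)=O(\eta\gamma/\rho)=O(\eta\lambda_1)$. In that cycle, take the piece of length $\sum_j\lambda_j$ that starts at the fall of $Z_0$. By Step 2 it has the required properties. ∎
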